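# Nearly Tight Error Bounds for Covariance-Weighted Gradient Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Σ-GIRL recovers the $q$ weights of a linear reward from the Jacobian of an expert's $d$-parameter policy, estimated on $n$ trajectories. When it is run with the true covariance, its error is known to be $O(\varepsilon\sqrt{dq})$, where $\varepsilon$ is the noise-to-signal ratio of the estimated Jacobian. We determine how far this guarantee can be improved. Suppose that $m$ experts share the reward and that the standardized single-trajectory estimates have bounded moments of order $r\ge2$. If $d/q$ exceeds an absolute constant and $mn\ge q$, the worst-case error is of order

$$\min\Big\{1,\ \varepsilon\sqrt{dq}\Big[\Big(\frac q{md}\Big)^{1/4}+\Big(\frac q{mn}\Big)^{\gamma}\Big]\Big\},\qquad \gamma=\min\Big\{\frac12-\frac1r,\frac14\Big\},$$

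up to a factor $\log^{1/4}(mdq)$, which is absent for $r=2$. Thus the known bound is tight under its own hypotheses, and moments beyond the fourth do not improve the exponents. On our hard instances, unweighted GIRL has error at most $2q\varepsilon$. Finally, for fixed $q$ and $r\le4$, no estimator based on the averaged Jacobians has a guarantee linear in $\varepsilon$ that is better by more than the same logarithmic factor.

## 1 Introduction

Inverse Reinforcement Learning (IRL) looks for a reward that explains the behavior of an expert. Gradient-based methods do so without a model of the environment and without further interaction. If the reward is linear in $q$ features and the expert is optimal, the reward weights lie in the null space of the Jacobian of the feature expectations. GIRL (Pirotta and Restelli, 2016) returns the weights that minimize the norm of the estimated policy gradient. Σ-GIRL (Ramponi et al., 2020) measures that gradient relative to its own covariance, and extends to several experts.

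Theorem 4.2 of Ramponi et al. (2020) states that, with the true covariance $\Sigma$,

$$\mathbb E\|\hat\omega-\omega^E\|_2\le4\varepsilon\sqrt{dq},\qquad \varepsilon^2=\frac{\|\Sigma\|_2}{ns^2},\tag{1}$$

where $s$ is the smallest nonzero singular value of the Jacobian. This bound charges for all $dq$ entries of the Jacobian, although only $q-1$ numbers are being estimated. One might therefore suspect that the factor $d$ comes from the analysis.

In this paper, we show that it comes from the estimator, and we quantify how much of it is removed by lighter tails or by more experts. After introducing the setting (Section 2), we construct an example in which policy parameters that have no effect on the features mislead Σ-GIRL (Section 3). We then prove a nearly matching upper bound, valid for every positive definite covariance (Section 4). In Section 5, we bound what could be gained by changing the covariance model. Related works are discussed in Section 6, and all proofs are in Appendix A.

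## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^TAx$. The $k$-th largest singular value is $s_k(\cdot)$. The simplex is $\mathcal W=\{\omega\in\mathbb R_+^q:\|\omega\|_1=1\}$, where $q\ge2$, and we set $p=q-1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Instances.** There are $m\ge1$ independent experts, each providing $n$ trajectories. The trajectories of expert $i$ yield i.i.d. unbiased estimates $X_{i1},\dots,X_{in}\in\mathbb R^{d\times q}$ of the Jacobian $J_i$ of its feature expectations. Their covariance $\Sigma_i=\mathrm{Cov}[\mathrm{vec}X_{i1}]$ is positive definite, and their average is $\hat J_i$.

Let $J,\hat J\in\mathbb R^{md\times q}$ be obtained by stacking the $J_i$ and the $\hat J_i$. We assume that $J$ has rank $q-1$ and that $J\omega^E=0$ for some $\omega^E\in\mathcal W$. The *noise level* of the instance is

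$$\max_i\sqrt{\frac{\|\Sigma_i\|}{ns^2}},\qquad\text{where } s=\frac{s_{q-1}(J)}{\sqrt m}.$$

**Estimators.** Σ-GIRL returns a measurable global minimizer $\hat\omega$ over $\mathcal W$ of

$$L(\omega)=n\sum_{i=1}^m\|\hat J_i\omega\|^2_{[(\omega\otimes I_d)^T\Sigma_i(\omega\otimes I_d)]^{-1}}.\tag{2}$$

For $m=1$, this is the estimator in (1). For $m>1$, it is the weight update of the multiple-intention algorithm of Ramponi et al. (2020) for a cluster whose members are known. The objective is invariant under rescaling of $\omega$. GIRL minimizes $\|\hat J\omega\|$ over $\mathcal W$.

**Assumption 2.1.** *For some $r\ge2$ and $K\ge1$, every expert $i$ and every unit vector $u$ satisfy*
$$\big(\mathbb E|u^T\Sigma_i^{-1/2}\mathrm{vec}(X_{i1}-J_i)|^r\big)^{1/r}\le K.$$

For $r=2$, the assumption always holds. For $r=4$, it bounds the kurtosis in every direction. We express our results through

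$$\Phi(v)=\Big(\frac v{md}\Big)^{1/4}+\Big(\frac v{mn}\Big)^{\gamma},\qquad\gamma=\min\Big\{\frac12-\frac1r,\frac14\Big\}.$$

**Remark 2.1.** Every instance arises from a one-step Markov Decision Process (MDP). Draw the state $(X_1,\dots,X_m)$ from the given laws. Let the action be $a=(a_1,\dots,a_m)\in\mathbb R^{md}$, with features $\sum_iX_i^Ta_i-\|a\|^2\mathbb 1_q$. Expert $i$ uses a Gaussian policy with identity covariance, whose mean is $\theta$ in block $i$ and zero elsewhere. Then $\theta=0$ is the unique optimum for $\omega^E$, and the Jacobian there is $J_i$. The policy gradient estimator that integrates out the action returns $X_i$.

## 3 A Lower Bound for Σ-GIRL

Consider the following one-step MDP. The state has three independent components: a fair coin $\iota\in\{0,1\}$, a vector $b\sim\mathcal N(0,I_q)$, and a scale $\xi>0$ with $\mathbb E\xi^2=1$. Split the policy parameters into $p$ *relevant* ones $\theta'$ and $d_0=d-p$ *idle* ones $\theta''$. The action $a=(a',a'')$ is Gaussian with identity covariance and mean $(\iota\theta',(1-\iota)\theta'')$. The features are

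$$\phi=\iota\Big(2s\,(0,a')+\sqrt{2n}\,D_1b\Big)+(1-\iota)\sqrt{2n}\,\eta\,\xi\,D_0b,$$

where $D_1=\mathrm{diag}(1,\tau,\dots,\tau)$, $D_0=\mathrm{diag}(\rho,1,\dots,1)$, and $s,\eta,\tau,\rho>0$. All experts play $\theta=0$, which is optimal for $\omega^E=e_1$. The REINFORCE estimate is the score times the features:

$$X=\begin{bmatrix}[\,0,\ 2s\,\iota\,a'a'^T\,]+\sqrt{2n}\,\iota\,a'b^TD_1\\[2pt] \sqrt{2n}\,\eta\,(1-\iota)\,\xi\,a''b^TD_0\end{bmatrix},\qquad \mathbb EX=\begin{bmatrix}0&sI_p\\0&0\end{bmatrix}.\tag{3}$$

We also use a *reduced version* of (3), in which $2\iota a'a'^T$ is replaced by its mean $I_p$.

The idle rows carry no information about the reward. When $\eta$ is small, GIRL barely notices them. Σ-GIRL divides them by their standard deviation, so $\eta$ cancels, and it can lower its objective by fitting their noise. The parameter $\rho$ sets how far from $\omega^E$ it must move to do so. We choose $\rho$ so that this gain is comparable to the cost paid in the relevant rows.

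**Theorem 3.1.** *There are absolute constants $c,C_0>0$ with the following property. Let $r\ge2$, $d\ge C_0q$, $mn\ge q$ and $\varepsilon>0$. There is an instance with noise level at most $\varepsilon$, satisfying Assumption 2.1 with $K=3(r-1)^{3/2}$, on which*

$$\mathbb E\|\hat\omega-\omega^E\|\ge c\min\big\{1,\ \varepsilon\sqrt{dq}\,\Phi(q)\big\},$$

*while the expected error of GIRL is at most $2q\varepsilon$. If moreover $n\ge C_0q$ and $n\varepsilon^2\ge10q$, the instance can be taken to be the REINFORCE estimate (3).*

For $r\ge4$ we take $\xi=1$, so that a single light-tailed instance serves all these values of $r$. As usual for a worst-case bound, the instance depends on $n$, $m$ and $\varepsilon$.

## 4 A Nearly Matching Upper Bound

The next result shows that no instance is substantially worse. It requires neither a bound on the condition number of $\Sigma_i$ nor independence between the rows of $X_{i1}$.

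**Theorem 4.1.** *On every instance with noise level at most $\varepsilon$ that satisfies Assumption 2.1,*

$$\mathbb E\|\hat\omega-\omega^E\|\le C\varepsilon\sqrt{dq}\,\min\big\{1,\ K^2\,\Phi\big(q\log(mdq)\big)\big\}.$$

Under Assumption 2.1, the upper tail of the objective may decay only polynomially. However, a minimizer can only exploit the lower tail, and we show that this tail decays exponentially.

Theorem 4.1 contains (1) up to its constant. We prove this case too, because Equation (17) of Ramponi et al. (2020) compares distance and angle as if the weights had unit Euclidean norm. On the simplex, the comparison can lose a factor of order $\sqrt q$, as the pair $e_1$ and $(e_1+\mathbb 1_q/q)/2$ shows.

**Bound Discussion.** Fix $r$, take $K$ as in Theorem 3.1, and suppose that $d\ge C_0q$ and $mn\ge q$. The two theorems then determine the worst-case error up to a factor $O(\log^{1/4}(mdq))$, and up to a constant when $r=2$. For a single expert, the rates are as follows, truncated at one.

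| Moments | Worst-case error |
|---|---|
| $r=2$ | $\varepsilon\sqrt{dq}$ |
| $2<r<4$ | $\varepsilon\,d^{1/4}q^{3/4}+\varepsilon\sqrt{dq}\,(q/n)^{1/2-1/r}$ |
| $r\ge4$ | $\varepsilon\sqrt{dq}\,\big(q/\min\{n,d\}\big)^{1/4}$ |

Three consequences follow.

1. *Sample complexity.* Let $m=1$, and fix $q$ and a bound on $\|\Sigma\|/s^2$. Up to logarithms, a small constant error requires order $d^{1/(1+2\gamma)}$ trajectories, and this many suffice. This is $d$ with two moments and $d^{2/3}$ with four or more.
2. *Multiple experts.* With the other parameters fixed, the worst-case error scales as $m^{-\gamma}$, up to logarithms. It is never better than $m^{-1/4}$, and with two moments it does not decrease at all.
3. *Covariance weighting can hurt.* For $m=1$ and small $\varepsilon$, Σ-GIRL can be worse than GIRL by a factor of order $\sqrt{d/q}$. Even for exactly Gaussian estimates, the factor can be of order $(d/q)^{1/4}$ (Remark A.1).

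## 5 Other Covariance Models

Ramponi et al. (2020) also consider identity, diagonal and Kronecker covariance models. Whenever the model is computed from the true covariances, the resulting estimator sees the data only through $\hat J$. The following bound applies to every such estimator.

**Theorem 5.1.** *Let $2\le r\le4$ and $d\ge C_0q$. Let $\tilde\omega$ be any measurable function of $\hat J$ and $\Sigma_1,\dots,\Sigma_m$. There is an instance satisfying Assumption 2.1 with $K=3$, with noise level at most $6/(\sqrt d\,\Phi(1))$, on which $\mathbb E\|\tilde\omega-\omega^E\|\ge1/6$.*

Hence a guarantee of the form $\mathbb E\|\tilde\omega-\omega^E\|\le B\varepsilon$, valid at all noise levels, must have $B\ge\sqrt d\,\Phi(1)/36$. By Theorem 4.1, Σ-GIRL attains this value up to a factor $O(q^{3/4}\log^{1/4}(mdq))$.

## 6 Related Works

The closest result is (1). We are not aware of an earlier lower bound on the worst-case error of Σ-GIRL.

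In econometrics, (2) is the continuously updated GMM objective (Hansen et al., 1996) with a known covariance. Newey and Windmeijer (2009) and Wang et al. (2025) analyze it with many weak moments. They allow an estimated covariance, which we do not. Their results are asymptotic, keep the number of parameters fixed, assume covariance eigenvalues bounded above and below, and concern regimes with $d^2/n\to0$. Kukush and Van Huffel (2004) prove consistency of the related weighted total least squares estimator when the rows are independent. Moreira et al. (2026) use the rational form of the objective to compute its global minimum.

The part of Theorem 5.1 that comes from the first term of $\Phi$ is the known Gaussian threshold, found by Mikusheva and Sun (2022) for instrumental variables and by Cai and Zhang (2018) for singular subspaces. The part that comes from the second term has no counterpart in those Gaussian bounds.

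Several of our tools are borrowed. The robustness of lower tails under weak moments, with the exponent $1-2/r$, is familiar from sample covariance matrices (Koltchinskii and Mendelson, 2015; Oliveira, 2016). Bounding small-ball probabilities by characteristic functions goes back to Esseen (1966). We discretize by counting sign patterns (Warren, 1968); related covering bounds are given by Zhang and Kileel (2023). Hiding part of a distribution in an event that the sample is unlikely to contain is standard in heavy-tailed estimation (Devroye et al., 2016).

## 7 Discussion and Conclusions

We determined the worst-case error of Σ-GIRL up to a fourth root of a logarithm, for $d\ge C_0q$ and $mn\ge q$. The analysis assumes true covariances, global minimization and known cluster assignments. We do not know whether the logarithm is needed for $r>2$. Theorem 5.1 leaves a gap in $q$, and it does not cover estimators that use individual trajectories, such as those based on the sample covariance.

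## A Proofs and Derivations

We use five standard facts. For the first three, see Vershynin (2018).

- **(F1)** The singular values of an $N\times k$ standard Gaussian matrix lie in $\sqrt N\pm(\sqrt k+t)$ with probability at least $1-2e^{-ct^2}$.
- **(F2)** The empirical second-moment matrix of $N\ge k$ i.i.d. isotropic vectors in $\mathbb R^k$, with sub-Gaussian norm at most an absolute constant, is at expected spectral distance at most $C\sqrt{k/N}$ from $I_k$.
- **(F3)** If $G$ is a fixed symmetric matrix and $B$ is standard Gaussian with $q$ columns, then $\mathbb E\|B^TGB-(\mathrm{tr}\,G)I_q\|\le C(\sqrt q\|G\|_F+q\|G\|)$. This is the Hanson–Wright inequality applied on a $1/4$-net of the sphere.
- **(F4)** A polynomial $f$ of degree at most 3 in independent standard Gaussians and fair signs satisfies $\|f\|_{L^r}\le(r-1)^{3/2}\|f\|_{L^2}$ for $r\ge2$ (O'Donnell, 2014).
- **(F5)** A family of $N\ge q$ real polynomials of degree at most $k$ in $q$ variables realizes at most $(8ekN/q)^q$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; Goldberg and Jerrum, 1995).

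### A.1 Proofs of Section 3

Assume that $d\ge2q$ and $mn\ge q$, and set

$$s=\frac2\varepsilon,\qquad\sigma^2=ms^2,\qquad\beta=\frac q{mn},\qquad\Delta=\sqrt{mdq}+md\,\beta^{2\gamma}\ \ge\ \tfrac12md\,\Phi(q)^2.$$

Let $\kappa=\beta^{2\gamma}/2$ if $r<4$, and $\kappa=0$ otherwise. Each trajectory is declared *rare* independently with probability $\beta$, and

$$\xi^2=1-\kappa+\frac\kappa\beta\,\mathbb 1\{\text{rare}\}.$$

The value of $\rho$ is fixed in the proof of the theorem. We then take $\eta$ and $\tau$ so small that $\eta^2d_0(\rho^2+p)\le1/2$ and $\tau^2p^2\le1/2$. We use (3) when $n\ge C_0q$ and $n\varepsilon^2\ge10q$, and the reduced version otherwise. All experts have the same covariance $\Sigma$.

**Lemma A.1.** *The matrix $\Sigma$ is positive definite, with $\|\Sigma\|\le2n$ and $\mathrm{tr}\,\Sigma\le3qn$. The noise level is at most $\varepsilon/\sqrt2$, and Assumption 2.1 holds with $K=\sqrt5(r-1)^{3/2}$.*

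*Proof.* The three random terms in (3) are mutually uncorrelated. Indeed, the first does not involve $b$, while the other two are linear in $b$ and are never both nonzero. The latter two contribute to $\Sigma/n$ a diagonal matrix with entries $1,\tau^2,\eta^2\rho^2,\eta^2\in(0,1]$ and trace at most $p+1$.

The first term is deterministic in the reduced version. Otherwise, for any $p\times p$ matrix $U$,

$$\mathrm{Var}(2\iota a'^TUa')\le4\|U\|_F^2+(\mathrm{tr}\,U)^2\le(p+4)\|U\|_F^2,\qquad\mathbb E\|2\iota a'a'^T-I_p\|_F^2=2p^2+3p.$$

The condition $n\varepsilon^2\ge10q$ gives $s^2(p+4)\le n$. Hence this term adds at most 1 to $\|\Sigma\|/n$ and at most $2p$ to $\mathrm{tr}\,\Sigma/n$. The noise level is therefore at most $\sqrt2/s$.

Any linear functional of $X-\mathbb EX$ is a sum $f_1+\xi f_0$ of uncorrelated terms, where $f_0,f_1$ are polynomials as in (F4), independent of $\xi$. Moreover, $\|\xi\|_{L^r}\le1+\sqrt{\kappa/\beta}\,\beta^{1/r}\le2$. Thus

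$$\|f_1+\xi f_0\|_{L^r}\le(r-1)^{3/2}\big(\|f_1\|_{L^2}+2\|f_0\|_{L^2}\big)\le\sqrt5(r-1)^{3/2}\|f_1+\xi f_0\|_{L^2}.\qquad\square$$

The relevant and idle rows are uncorrelated, so the objective splits into two parts. For $\omega$ proportional to $(1,h)$ with $h\in\mathbb R^p_+$,

$$L(\omega)=T(h)+R(h/\rho),\qquad R(x)=\frac{\|AB\,(1,x)\|^2}{1+\|x\|^2}.\tag{4}$$

Here $T$ is the contribution of the relevant rows. The $mn\times q$ standard Gaussian matrix $B$ has the vectors $b^T$ as rows. The $md_0\times mn$ matrix $A$ is block diagonal, with one block per expert, whose columns are $\sqrt{2/n}\,(1-\iota)\xi a''$. The matrices $A$ and $B$ are independent.

**Lemma A.2.** *There are absolute constants $c_1,C_1>0$ such that, with probability at least $c_1$,*

$$R(x)-R(0)=\frac{2z^Tx+x^THx}{1+\|x\|^2}\quad\text{for all }x,$$

*where $\|H\|\le C_1\Delta$, $\|z\|_4\le C_1\Delta p^{-1/4}$, and the set $S=\{j:z_j\le-c_1\Delta/\sqrt p\}$ has at least $p/10$ elements.*

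*Proof.* Let $G=A^TA$. We first show that

$$\mathbb E\|G\|_F^2\le\frac{C\Delta^2}q,\qquad\mathbb E\|G\|\le\frac{C\Delta}q,\qquad\mathbb P\Big(\|G\|_F\ge\frac{c\Delta}{\sqrt q}\Big)\ge\frac1{12}.\tag{5}$$

For the first bound, we sum the diagonal and off-diagonal entries separately:

$$\mathbb E\|G\|_F^2\le C\Big(\frac{md^2}n\,\mathbb E\xi^4+md\Big)\le C\Big(\frac{(md)^2}q(\beta+\kappa^2)+md\Big)\le\frac{C\Delta^2}q,$$

where we used $\mathbb E\xi^4\le1+\kappa^2/\beta$ and $\beta\le\beta^{4\gamma}$.

For the second bound, write $A=A_0+A_1$, where $A_1$ keeps the rare columns. Then $\|A_0\|^2$ is at most $2/n$ times the largest squared norm among $m$ standard Gaussian $d_0\times n$ matrices. Also, $\|A_1\|^2$ is at most $2(1+\kappa/\beta)/n$ times the squared norm of the matrix formed by all the rare vectors $a''$, whose expected number is $q$. By (F1),

$$\mathbb E\|G\|\le C\,\frac{d+n+\log m}n+C\Big(1+\frac\kappa\beta\Big)\frac dn\le C\sqrt m+C\,\frac{md}q(\beta+\kappa)\le\frac{C\Delta}q.$$

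For the third bound, call a trajectory *good* if $\iota=0$ and $\|a''\|^2\ge d_0/4$. This has probability at least $1/4$. By the Paley–Zygmund inequality, a binomial variable with mean at least $1/2$ reaches half its mean with probability at least $1/12$. Hence each of the following events has probability at least $1/12$.

- At least $mn/8$ trajectories are good. Each gives a diagonal entry of $G$ of size at least $d_0/(4n)$, so $\mathrm{tr}\,G\ge md_0/32$. Since $G$ has rank at most $m\min\{d_0,n\}$, we get $\sqrt q\|G\|_F\ge c\max\{\sqrt{mdq},\,md\sqrt\beta\}$.
- At least $q/8$ trajectories are good and rare. Each gives a diagonal entry of size at least $\kappa md_0/(2q)$, so $\sqrt q\|G\|_F\ge c\,md\,\kappa$.

The larger of these two lower bounds is at least $c\Delta$, which completes the proof of (5).

Now partition $B^TGB=\begin{bmatrix}Q_{11}&z^T\\z&Q_{22}\end{bmatrix}$, with $Q_{11}$ scalar, and set $H=Q_{22}-Q_{11}I_p$. This gives the stated identity. By (F3) and (5), $\mathbb E\|H\|\le C\Delta$.

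Let $B_1$ be the first column of $B$. Given $G$ and $B_1$, the vector $z$ has law $\mathcal N(0,\|GB_1\|^2I_p)$. Therefore $\mathbb E\|z\|_4\le(3p)^{1/4}\mathbb E\|GB_1\|\le C\Delta p^{-1/4}$.

Given $G$, Paley–Zygmund shows that $\|GB_1\|^2\ge\|G\|_F^2/2$ with probability at least $1/12$. A standard Gaussian is at most $-1$ with probability greater than $0.15$. Hence, with probability at least $0.05$, at least a tenth of the coordinates of $z$ are at most $-\|GB_1\|$. Together with (5), this shows that, with probability at least an absolute constant, at least $p/10$ coordinates satisfy $z_j\le-c\Delta/\sqrt p$. By Markov's inequality, imposing the bounds on $H$ and $\|z\|_4$ removes at most half of this probability when $C_1$ is large enough. $\square$

**Lemma A.3.** *There is an absolute constant $C_2$ such that, if $C_0$ is large enough and $\tau$ is small enough, then with probability at least $1-c_1/2$,*

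$$T(h)-T(0)\le C_2(\sigma^2\|h\|^2+q)\quad\text{for all }h,$$
$$T(h)-T(0)\ge\frac{\sigma^2}{24}\|h\|^2-C_2q\quad\text{whenever }\|h\|\le1.$$

*Proof.* The relevant rows of $\hat J_i$ are $[\,g_i,\ s\hat C_i+\tau N_i\,]$, where $[g_i,N_i]=\sqrt{2/n}\sum\iota a'b^T$ and the sum runs over the trajectories of expert $i$. In the reduced version, $\hat C_i=I_p$. Otherwise, $\hat C_i=\frac2n\sum\iota a'a'^T$. Stack these rows as $[g,V]$.

The covariance of the relevant rows of $\hat J_i(1,h)$ is $(1+\tau^2\|h\|^2)I_p$ in the reduced version. For (3), the matrix $\frac{s^2}n(2\|h\|^2I_p+3hh^T)$ is added. Set $\zeta=\tau^2$ in the first case and $\zeta=\tau^2+5s^2/n$ in the second. Then $\zeta\le2$ and

$$\frac{\|g+Vh\|^2}{1+\zeta\|h\|^2}\le T(h)\le\|g+Vh\|^2.\tag{6}$$

We claim that, with probability greater than $1-c_1/2$,

$$s_p(V)>\frac\sigma2,\qquad\|V\|<C\sigma,\qquad\|V^Tg\|<C\sigma\sqrt q,\qquad\zeta\|g\|^2<\frac{\sigma^2}{16}.\tag{7}$$

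These quantities are continuous in $\tau$. By Fatou's lemma, it suffices to prove the claim at $\tau=0$.

In the reduced version, $V^TV=\sigma^2I_p$, $\zeta=0$ and $\mathbb E\|V^Tg\|^2=\sigma^2p$, so the claim follows from Markov's inequality.

For (3), convexity gives $\|Vh\|\ge\sigma\|\bar Ch\|$, where $\bar C=\frac1m\sum_i\hat C_i$. By (F2), $\mathbb E\|\bar C-I_p\|\le C/\sqrt{C_0}$. By (F1) and $n\ge q$, we have $\mathbb E\|\hat C_i\|^3\le C$. Given the coins and the actions, the $g_i$ are independent with laws $\mathcal N(0,\hat C_i)$. Therefore

$$\mathbb E\|V\|^2\le s^2\sum_i\mathbb E\|\hat C_i\|^2\le C\sigma^2,\qquad\mathbb E\|V^Tg\|^2=s^2\sum_i\mathbb E\,\mathrm{tr}\,\hat C_i^3\le C\sigma^2p,$$

and $\mathbb E\,\zeta\|g\|^2=5\sigma^2p/n\le5\sigma^2/C_0$. The claim again follows from Markov's inequality.

On the event (7), we have $2|g^TVh|\le\sigma^2\|h\|^2/16+Cq$. The upper bound now follows from (6) and $T(0)=\|g\|^2$. For the lower bound,

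$$T(h)-T(0)\ge\frac{\|Vh\|^2+2g^TVh-\zeta\|g\|^2\|h\|^2}{1+\zeta\|h\|^2}\ge\frac{\sigma^2\|h\|^2/8-Cq}{1+\zeta\|h\|^2},$$

where the denominator lies in $[1,3]$ when $\|h\|\le1$. $\square$

**Proof of Theorem 3.1.** Set $\rho^2=48C_1\Delta/\sigma^2$ and $F(x)=T(\rho x)+R(x)$. By Lemma A.1, the instance has the required noise level and moments. We work on the intersection of the events of Lemmas A.2 and A.3, which has probability at least $c_1/2$.

Let $x_*=t\,\mathbb 1_S/\sqrt p$ with $0<t\le1$. Since $\|x_*\|\le t$,

$$F(x_*)-F(0)\le C_1(48C_2+1)\Delta t^2-\frac{c_1}{10}\Delta t+C_2q.$$

For a small absolute $t$, the first two terms sum to $-3c_2\Delta$, where $c_2>0$ is absolute. Since $\Delta\ge\sqrt{C_0}\,q$, we can take $C_0$ so large that $C_2q\le c_2\Delta$. Thus $F(x_*)-F(0)\le-2c_2\Delta$.

If $\hat\omega_1=0$, the error is at least 1. Otherwise, $\hat\omega$ is proportional to $(1,h)$ with $h=\rho x\ge0$, and

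$$\|\hat\omega-e_1\|\ge1-\hat\omega_1=\frac{\|h\|_1}{1+\|h\|_1}\ge\frac12\min\{1,\|h\|_1\}.\tag{8}$$

We may therefore assume that $\|h\|\le1$. Combining $F(x)\le F(x_*)$ with Lemmas A.2 and A.3 yields

$$C_1\Delta\|x\|^2+c_2\Delta\le2\sum_j|z_j|x_j.\tag{9}$$

Since $\|z\|\le p^{1/4}\|z\|_4\le C_1\Delta$, line (9) implies $\|x\|\le2$. It also implies

$$\frac{c_2^2\Delta^2}4\le\Big(\sum_j|z_j|x_j\Big)^2\le\|x\|_1\sum_jz_j^2x_j\le\|x\|_1\|z\|_4^2\|x\|\le\frac{2C_1^2\Delta^2}{\sqrt p}\|x\|_1,$$

where the two middle steps are the Cauchy–Schwarz inequality. Hence

$$\|h\|_1\ge c\rho\sqrt p\ge c\,\varepsilon\sqrt{q\Delta/m}\ge c\,\varepsilon\sqrt{dq}\,\Phi(q).$$

Together with (8), this proves the lower bound.

Finally, let $\omega=(\omega_1,\omega')$ be the output of GIRL, and let $E=\hat J-J$. Then

$$\sigma\|\omega'\|=\|J\omega\|\le\|\hat Je_1\|+\|E\omega\|\le2\|E\|_F.$$

Moreover, $\|\omega-e_1\|^2=\|\omega'\|_1^2+\|\omega'\|^2\le q\|\omega'\|^2$, and $\mathbb E\|E\|_F^2\le3mq$ by Lemma A.1. The expected error of GIRL is thus at most $2\sqrt3\,q/s\le2q\varepsilon$. $\square$

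**Remark A.1 (Gaussian estimates).** Replace the noise of the reduced version by Gaussian noise with the same covariance. Then (4) holds with $A=I_{md_0}$ and $B$ standard Gaussian of size $md_0\times q$, so (5) holds with $\Delta=\sqrt{mdq}$. For the reduced version, Lemma A.3 used only second moments. The proof therefore gives the lower bound $c\min\{1,\varepsilon\sqrt{dq}\,(q/md)^{1/4}\}$, with the same bound for GIRL.

**Remark A.2 (Perturbations).** By compactness of $\mathcal W$, the set of data and positive definite covariances for which every minimizer has error above a given threshold is open. Also, Lemma A.1 leaves slack in $\varepsilon$ and $K$. By Fatou's lemma, the lower bound survives either of the following perturbations, if small enough.

- Subtracting a multiple of $\|a\|^2$ from every feature leaves $J$ unchanged and makes $\theta=0$ the unique optimum.
- Adding independent Gaussian noise with proportional covariance to the idle rows gives them rank $q$ almost surely. The Jacobian fitted by Σ-GIRL differs from $\hat J$ on those rows by a matrix of rank at most one, and it annihilates $\hat\omega$. It thus has rank $q-1$, which is the remaining hypothesis of (1) in Ramponi et al. (2020).

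### A.2 Proofs of Section 4

We may assume $r\le4$, since Assumption 2.1 for a larger $r$ implies it for $r=4$. Let $D=mdq$. Define $Y\in\mathbb R^D$ by stacking the vectors $(\Sigma_i/n)^{-1/2}\mathrm{vec}\hat J_i$, and write $Y=\mu+Z$ with $\mu=\mathbb EY$. The blocks $Z_i$ are independent. Each is $n^{-1/2}$ times a sum of $n$ i.i.d. centered vectors with identity covariance.

**Lemma A.4.** *Let $P=\bigoplus_iP_i$, where each $P_i$ is an orthogonal projection of rank $d$ on $\mathbb R^{dq}$. For every $y\in\mathbb R^D$ and $v>0$,*

$$\mathbb P\Big(\|PZ-y\|^2<md\,\big(1-CK^4\Phi(v)^2\big)\Big)\le e^{-v}.$$

*Proof.* Let $\Lambda=\Phi(v)^2$. We may assume $\Lambda\le1$, since otherwise the event is empty.

Fix an expert $i$. Let $W,W'$ be independent copies of a summand of $Z_i$, with characteristic function $\varphi$, and let $K_0=(2K)^r$. Since $\cos x\le1-x^2/2+|x|^r$ for $2\le r\le4$,

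$$|\varphi(u)|^2=\mathbb E\cos\big(u^T(W-W')\big)\le1-\|u\|^2+K_0\|u\|^r.\tag{10}$$

Let $0<\lambda\le1/8$, let $g$ be standard Gaussian in $\mathbb R^{dq}$, and let $\chi=\|P_ig\|^2\sim\chi^2_d$. Define

$$a=K_0(\lambda d/n)^{r/2-1},\qquad f=\chi\min\{1,\ a(\chi/d)^{r/2-1}\}.$$

Then

$$\mathbb Ee^{-\lambda\|P_iZ_i-y_i\|^2/2}\le\mathbb E\big|\varphi\big(\sqrt{\lambda/n}\,P_ig\big)\big|^n\le\mathbb Ee^{-\lambda\chi/2+\lambda f/2}\le\big(\mathbb Ee^{-\lambda\chi}\ \mathbb Ee^{\lambda f}\big)^{1/2}.\tag{11}$$

The first step writes $e^{-\lambda\|x\|^2/2}$ as the characteristic function of $\sqrt\lambda\,g$ at $x$. The second uses (10) and $|\varphi|\le1$. The third is the Cauchy–Schwarz inequality.

We have $\mathbb Ee^{-\lambda\chi}=(1+2\lambda)^{-d/2}\le e^{-\lambda d+\lambda^2d}$. If $\chi\le8d$, then $f\le64ad$. If $\chi>8d$, then $f\le\min\{\chi,a\chi^2/d\}$, and so

$$e^{\lambda f}\le1+\lambda fe^{\lambda f}\le1+\frac{\lambda a}d\,\chi^2e^{\chi/4-d}.$$

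Since $\mathbb E\chi^2e^{\chi/4-d}=4d(d+2)2^{d/2}e^{-d}\le12d^2$, we obtain $\mathbb Ee^{\lambda f}\le e^{64\lambda ad}+12\lambda ad\le e^{76\lambda ad}$. Multiplying (11) over the experts and applying Markov's inequality gives

$$\mathbb P\big(\|PZ-y\|^2<md(1-t)\big)\le\exp\Big(-\frac{\lambda md}2(t-\lambda-76a)\Big).$$

Choose $\lambda=v/(8md\Lambda)$. Since $v/(md)\le\Lambda^2$, we have $\lambda\le\Lambda/8$. Since $\Lambda\ge(v/mn)^{1-2/r}$, we have $\lambda d/n\le(v/mn)^{2/r}$, and hence $a\le K_0\Lambda$. Taking $t=(17+76K_0)\Lambda$ concludes the proof. $\square$

For $\omega\ne0$, let $A_\omega=\bigoplus_i(\Sigma_i/n)^{1/2}(\omega\otimes I_d)$, and let $P_\omega$ be the orthogonal projection onto its range. This projection has the form required by Lemma A.4, and

$$A_\omega^TY=\hat J\omega,\qquad A_\omega^T\mu=J\omega,\qquad L(\omega)=\|P_\omega Y\|^2.$$

Let the columns of $U_1$ and $U_0$ be orthonormal bases of the range of $J$ and of its orthogonal complement. For $k\in\{0,1\}$, let $P^k_\omega$ be the projection onto the range of $A_\omega U_k$. Since $U_0^TJ=0$, we have $P^0_\omega\mu=0$. Define

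$$H_\omega=P_\omega^0(I-P_\omega^1)P_\omega^0,\qquad\Gamma=\sup_{\omega\in\mathcal W}\big(md-Z^TH_\omega Z\big)_+.$$

**Lemma A.5.** $\mathbb E\Gamma\le md\min\{1,\ CK^4\Phi(q\log D)^2\}$.

*Proof.* Since $0\preceq H_\omega\preceq I$, we always have $\Gamma\le md$.

By the adjugate formula, the entries of $H_\omega$ are ratios of polynomials in $\omega$ of degree at most $6md$, with a common denominator that is positive on $\mathcal W$. Comparing every entry with every point of $D^{-3}\mathbb Z\cap[-1,1]$ amounts to evaluating the signs of at most $3D^5$ polynomials. By (F5), there are at most $D^{Cq}$ sign patterns. Choose one point of $\mathcal W$ for each realized pattern, and call this set $\mathcal T$. Every $\omega\in\mathcal W$ then has some $\omega'\in\mathcal T$ with $\|H_\omega-H_{\omega'}\|\le D^{-2}$.

Fix $\omega'\in\mathcal T$. Let $Q$ be the projection onto $\mathrm{range}(P^0_{\omega'})\cap\ker(P^1_{\omega'})$. It satisfies $Q\preceq H_{\omega'}$ and has rank at least $md-2p$. Hence the range of $P_{\omega'}-Q$ has dimension at most $2p$. Let $\mathcal Y_{\omega'}$ be a 1-net of the ball of radius $D$ in that range, with at most $(3D)^{2p}$ points.

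Suppose that $\|Z\|\le D$. Given $\omega$, choose $\omega'$ as above and $y\in\mathcal Y_{\omega'}$ within distance 1 of $(P_{\omega'}-Q)Z$. Then

$$Z^TH_\omega Z\ge Z^TH_{\omega'}Z-1\ge\|QZ\|^2-1\ge\|P_{\omega'}Z-y\|^2-2,$$

where the last step is the Pythagorean theorem.

There are at most $D^{Cq}$ pairs $(\omega',y)$, and they are deterministic. Apply Lemma A.4 to each, with $v$ a large enough multiple of $q\log D$ that the total failure probability is at most $1/D$. Also, $\mathbb P(\|Z\|>D)\le1/D$, because $\mathbb E\|Z\|^2=D$. Therefore

$$\mathbb E\Gamma\le CK^4md\,\Phi(q\log D)^2+2+\frac{2md}D.$$

The last two terms are absorbed by the first, since $md\,\Phi(q\log D)^2\ge1$. $\square$

**Proof of Theorem 4.1.** Rescale the data so that $\max_i\|\Sigma_i\|=n$. Then $\|A_u\|\le1$ for every unit vector $u$, and $\sigma:=s_{q-1}(J)\ge\sqrt m/\varepsilon$.

For every $\omega$, we have $P^1_\omega Y=P^1_\omega(P_\omega-P^0_\omega)Y+P^1_\omega P^0_\omega Z$. Consequently,

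$$\tfrac12\|P^1_\omega Y\|^2\le\|(P_\omega-P^0_\omega)Y\|^2+\|P^1_\omega P^0_\omega Z\|^2=L(\omega)-Z^TH_\omega Z\le L(\omega)-md+\Gamma.\tag{12}$$

Moreover, $L(\hat\omega)\le L(\omega^E)=\|P_{\omega^E}Z\|^2$, whose expectation is exactly $md$. Let $u$ and $\hat u$ be the unit vectors along $\omega^E$ and $\hat\omega$. Since $U_1^T\hat J\hat u=(A_{\hat u}U_1)^TP^1_{\hat\omega}Y$, line (12) gives

$$\mathbb E\|U_1^T\hat J\hat u\|^2\le\mathbb E\|P^1_{\hat\omega}Y\|^2\le2\,\mathbb E\Gamma.\tag{13}$$

Let $N=U_1^T(\hat J-J)\in\mathbb R^{p\times q}$. Its vectorization has covariance at most the identity, so $\mathbb E\|Nu\|^2\le q$ and $\mathbb E\|N\|_F^2\le q^2$. Let $\alpha$ be the angle between $u$ and $\hat u$. Decomposing $\hat u$ along $u$ and its orthogonal complement,

$$\sigma\sin\alpha\le\|U_1^TJ\hat u\|\le\|U_1^T\hat J\hat u\|+\|Nu\|+\|N\|_F\sin\alpha.$$

By Markov's inequality, $\|N\|_F\le\sigma/2$ with probability at least $1-2q/\sigma$. On that event,

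$$\sin\alpha\le\frac2\sigma\big(\|U_1^T\hat J\hat u\|+\|Nu\|\big).\tag{14}$$

To pass from angle to distance, consider the triangle with vertices $0,\omega^E,\hat\omega$. Twice its area is $\|\omega^E\|\|\hat\omega\|\sin\alpha\le\sin\alpha$. Its base lies in the hyperplane $\mathbb 1_q^T\omega=1$, so its height is at least $1/\sqrt q$. Hence $\|\hat\omega-\omega^E\|\le\sqrt q\sin\alpha$.

Combining this with (13) and (14), and bounding the error by $\sqrt2$ outside the event,

$$\mathbb E\|\hat\omega-\omega^E\|\le\frac{2\sqrt q}\sigma\Big(\sqrt{2\,\mathbb E\Gamma}+\sqrt q\Big)+\frac{2\sqrt2\,q}\sigma\le C\varepsilon\sqrt{\frac{q\,(\mathbb E\Gamma+q)}m}.$$

The rank condition gives $q\le2md$, and so $q\le Cmd\min\{1,\Phi(q\log D)^2\}$. The result follows from Lemma A.5. $\square$

### A.3 Proofs of Section 5

**Proof of Theorem 5.1.** Set

$$\beta=\frac1{8mn},\qquad\kappa=\beta^{1-2/r},\qquad\delta=\frac1{4\sqrt{md}},\qquad t=\kappa+\delta\ge\frac{\Phi(1)^2}8.$$

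For $u\in\{e_1,e_2\}$, let $\Pi_u=I_q-uu^T$. Draw the stacked Jacobian from the prior $J=\sqrt t\,G_0\Pi_u$, where $G_0$ is an $md\times q$ standard Gaussian matrix. Then $\omega^E=u$. Given $J$, each trajectory of expert $i$ yields

$$X=J_i+\sqrt n\Big(G\,(I_q-\kappa\Pi_u)^{1/2}+\sqrt{\kappa/\beta}\ \mathbb 1\{\text{rare}\}\,G'\,\Pi_u\Big).$$

Here $G,G'$ are independent standard Gaussian matrices, and the trajectory is rare with probability $\beta$, independently of them.

Under both hypotheses, $\Sigma_i=nI$. Assumption 2.1 holds with constant $3^{1/4}(1+\sqrt{\kappa/\beta}\,\beta^{1/r})=2\cdot3^{1/4}<3$. By (F1) and $d\ge C_0q$, we have $s_{q-1}(J)\ge\sqrt{tmd}/2$ with prior probability at least $7/8$. For such $J$, the noise level is at most $2/\sqrt{td}\le6/(\sqrt d\,\Phi(1))$.

With probability at least $7/8$, no trajectory is rare. Conditionally on this event, and after averaging over the prior, the rows of $\hat J$ are i.i.d. with law

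$$\mathcal N(0,\ t\Pi_u+I_q-\kappa\Pi_u)=\mathcal N(0,\ I_q+\delta\Pi_u).$$

The Kullback–Leibler divergence between the two conditional laws of $\hat J$ is $md\,\delta^2/(2(1+\delta))\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. The unconditional laws are therefore at distance at most $1/4$.

The open balls of radius $1/\sqrt2$ around $e_1$ and $e_2$ are disjoint. Hence, for one of the two values of $u$, we have $\mathbb P(\|\tilde\omega-u\|\ge1/\sqrt2)\ge3/8$. Discarding the Jacobians whose noise level is too large removes probability at most $1/8$. For some remaining $J$, the conditional probability of this error is thus at least $1/4$, and the expected error is at least $1/(4\sqrt2)>1/6$. $\square$
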